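# Sparse Matrices with Flat Polar Factors and the Limits of Oracle Inequalities for Corrupted Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a conjecture of Yin and Li: that the oracle inequalities of corrupted compressed sensing extend to observations $b=\mathcal A(L_0+S_0)+e$ of an $n\times n$ low-rank plus sparse matrix, with $e\sim\mathcal N(0,\sigma^2I_m)$. We disprove it for the convex models based on $\|L\|_*+\lambda\|S\|_1$ under worst-case corruptions of unrestricted magnitude, even if only the sum $L_0+S_0$ is to be estimated.

We construct an invertible, highly ill-conditioned matrix with $O(n\log^2n)$ nonzero entries whose orthogonal polar factor has all entries below $20/\sqrt n$ in modulus. For $\lambda\ge20/\sqrt n$, it follows that these models need all $n^2$ measurements at this sparsity. For the usual choice $\lambda=1/\sqrt n$, they need $(1-\delta)n^2$ measurements at sparsity $O_\delta(n\log^2n)$. We also determine the order of the number of Gaussian measurements needed with the best $\lambda$, in a specified range of incoherent models. It can be polynomially larger than the number from which a nonconvex estimator attains the oracle inequality.

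*Mathematics subject classification:* 94A12, 15A23, 62C20, 90C25.

*Key words:* Corrupted compressed sensing, Oracle inequality, Robust PCA, Polar factor, Lower bound.

## 1. Introduction

### 1.1. Corrupted matrix sensing problem

Corrupted compressed sensing recovers two structured objects from one set of linear observations. Its matrix version is

$$b=\mathcal A(L_0+S_0)+e,\qquad e\sim\mathcal N(0,\sigma^2I_m),$$

where $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ is linear, $L_0$ has rank at most $r$, and $S_0$ has at most $s$ nonzero entries of arbitrary size. Tanner and Vary [13] considered the model

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad\|b-\mathcal A(L+S)\|_2\le\eta. \tag{1.1}$$

The matrix analogues of the extended Lasso and the extended Dantzig selector are

$$\min_{L,S}\ \frac1{2\rho}\|b-\mathcal A(L+S)\|_2^2+\|L\|_*+\lambda\|S\|_1, \tag{1.2}$$

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad\|R\|\le\eta_1,\ \ \|R\|_\infty\le\eta_2,\ \ R=\mathcal A^*(b-\mathcal A(L+S)). \tag{1.3}$$

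We write $X_0=L_0+S_0$ and $\hat X=\hat L+\hat S$.

For fully observed matrices, exact recovery was proved for random supports with $\lambda=1/\sqrt n$ in [2], and for deterministic supports in [5, 9]. Wright *et al.* [15] showed that $O((nr+s)\log^2n)$ Gaussian measurements suffice with $\lambda=1/\sqrt n$, if $L_0$ is incoherent and $S_0$ has random support and signs. For arbitrary supports and signs, [13, Theorem 3] asserts that a restricted isometry property gives stable recovery of the sum with $\lambda=\sqrt{2r/s}$.

### 1.2. Oracle inequalities

Candès and Tao [4] proved an oracle inequality for sparse vectors, and Candès and Plan [3] proved one for low-rank matrices. Yin and Li [16] treated a sparse vector observed with sparse corruptions. In their Remark 2.4, they conjectured an extension to the setting of (1.1). We write it as

$$\|\hat L-L_0\|_F^2+\|\hat S-S_0\|_F^2\lesssim\sum_j\min\{\sigma_j^2(L_0),n\sigma^2\}+\sum_{i,j}\min\{S_0(i,j)^2,\sigma^2\log n\}. \tag{1.4}$$

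The formula in [16] has no square on $S_0(i,j)$ and no explicit logarithm. Neither difference affects our lower bounds. Known error bounds for convex estimators include those under a spikiness constraint [1] and those for random corruptions [6].

Some obstructions are already known. A constant $k\times k$ block is assigned to the low-rank component when $\lambda>1/k$, but this concerns the splitting and says nothing about the sum. Without incoherence, the model set need not be closed [12]. Oymak *et al.* [11] proved a gap between convex and nonconvex recovery for matrices that are *simultaneously* sparse and low-rank, and they list the additive model among the cases where convex recovery is nearly optimal. We know of no published lower bound beyond the information-theoretic ones on the number of measurements needed for convex recovery of the sum.

### 1.3. Our contributions

We use the following strong notion of failure.

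**Definition 1.1.** Fix $\mathcal A$ and a set $\Lambda\subset(0,\infty)$. A matrix $X_0$ is *lost on $\Lambda$* if there is $c_0>0$ such that

$$\|\hat X-tX_0\|_F\ge c_0t\qquad\text{for all }t>0.$$

This must hold for every solution of (1.1), (1.2) or (1.3) with $\lambda\in\Lambda$, whatever the vector $b$ and the other parameters are.

The right side of (1.4) stays bounded when $(L_0,S_0)$ is multiplied by $t$. Hence a lost matrix violates (1.4) with any finite constant, even under data-dependent tuning. Our results are as follows.

1. There are very sparse matrices of full rank with flat polar factors (Theorem 2.1).
2. For $\lambda\ge20/\sqrt n$, every noninjective map loses a matrix with $O(n\log^2n)$ nonzero entries (Theorem 2.2). Under any map with unit-norm columns, the worst-case risk of (1.2) on such matrices is at least $(n^2-2)\sigma^2$ (Theorem 2.3). Here $L_0=0$, so no incoherence assumption excludes the examples.
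3. Taking $\lambda$ smaller does not rescue the conjecture. Consider incoherent $L_0$ and at most $k$ corruptions per row and column, where
$$\sqrt n\le k\le n^{9/10},\qquad rk\le n/128,\qquad k^2\log^2n\le s\le rk^2.$$
With the best $\lambda$, noiseless recovery needs $\Theta(rk^2\log n)$ Gaussian measurements (Theorems 3.1 and 3.2). A nonconvex estimator attains (1.4) with $O(nr+s\log n)$ of them (Theorem 3.3).

### 1.4. Organization and notations

Section 2 contains the construction and its consequences for sparse matrices. Section 3 treats arbitrary balance parameters, and Section 4 concludes.

The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise, $\|X\|$ is the spectral norm, and $\|X\|_0$ counts nonzero entries. If $X=U\Sigma V^\top$ is a compact singular value decomposition, its *polar factor* is $\operatorname{pol}(X)=UV^\top$. A *rearrangement* of $X$ is $\Pi_1X\Pi_2$, where $\Pi_1,\Pi_2$ are signed permutation matrices. A *Gaussian map* has independent $\mathcal N(0,1/m)$ coefficients. Unsubscripted constants $c,C$ are positive and absolute.

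## 2. Lower Bounds for Sparse Matrix Recovery

**Theorem 2.1.** *(i) For every $n\ge400$, there is an invertible $S_n\in\mathbb R^{n\times n}$ with*

$$\|S_n\|_0\le Cn\log^2n,\qquad\|\operatorname{pol}(S_n)\|_\infty<20/\sqrt n.$$

*It has at most $C\sqrt n\log^2n$ nonzero entries in each row and column.*

*(ii) For every $\delta\in(0,1)$, there is $C_\delta\ge2$ such that, whenever $C_\delta h\le N\le h^2$ with $h>0$, some $B\in\mathbb R^{N\times N}$ satisfies*

$$\|B\|_0\le C_\delta h^2\log^2N,\qquad\|\operatorname{pol}(B)\|_\infty\le1/h,\qquad\operatorname{rank}B>(1-\delta)N^2/h^2.$$

*It has at most $C_\delta h$ nonzero entries in each row and column.*

**Theorem 2.2.** *(i) Let $n\ge400$. For every noninjective linear map $\mathcal A$, some rearrangement of $S_n$ is lost on $[20/\sqrt n,\infty)$. For a Gaussian map with $m<n^2$, this holds almost surely for $S_n$ itself.*

*(ii) Let $\delta\in(0,1)$, $n\ge C_\delta^2$, $\lambda\ge C_\delta/n$ and $h=\max\{1/\lambda,\sqrt n\}$. For every linear map with $m\le(1-\delta)n^2$, some rearrangement of the matrix $B$ of Theorem 2.1(ii), with $N=n$, is lost on $\{\lambda\}$.*

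**Theorem 2.3.** *Let $n\ge400$, let $m$ be arbitrary, and suppose $\operatorname{tr}(\mathcal A^*\mathcal A)\le n^2$. There is a rearrangement $S_0$ of $S_n$ such that the extended Lasso (1.2), applied to $b=\mathcal A(tS_0)+e$, satisfies*

$$\liminf_{t\to\infty}\ \mathbb E\|\hat X-tS_0\|_F^2\ge(n^2-2)\sigma^2.$$

*The parameters $\lambda\ge20/\sqrt n$ and $\rho>0$ may depend measurably on $b$ and $t$.*

When $\mathcal A$ is the identity, the unprocessed data have risk $n^2\sigma^2$, while the right side of (1.4) is $O(\sigma^2n\log^3n)$.

**Remark 2.1.** Theorem 2.1(ii) is nearly optimal. Suppose $B\ne0$ has $\|\operatorname{pol}(B)\|_\infty\le1/h$. Then $\operatorname{rank}B=\|\operatorname{pol}(B)\|_F^2\le N^2/h^2$. With the entrywise sign matrix,

$$h\|B\|_*=h\langle\operatorname{pol}(B),B\rangle\le\|B\|_1\le\|\operatorname{sgn}B\|\,\|B\|_*.$$

Thus $\|B\|_0\ge h^2$, and some row or column has at least $h$ nonzero entries.

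**Remark 2.2.** Theorem 2.2 contradicts [13, Theorem 3], as stated in arXiv:2007.09457. Take $s=\|S_n\|_0$, $r=\lceil200s/n\rceil=O(\log^2n)$ and a constant incoherence parameter $\mu$. The prescribed value $\lambda=\sqrt{2r/s}$ is at least $20/\sqrt n$. Since $\mu r\sqrt s/n\to0$, a Gaussian map with $O(n\log^3n)$ measurements meets the hypotheses of that theorem, by [13, Theorem 1]. Yet it loses $S_n$.

### 2.1. Auxiliary results for sparse matrix recovery

The first lemma turns the pivots of Gaussian elimination into a polar factor. Its perturbation step is a qualitative form of a result of R.-C. Li [10].

**Lemma 2.1.** *Let $K$ be a symmetric block matrix whose block Gaussian elimination has invertible pivots $P_1,\dots,P_q$. Put $\Theta=\operatorname{diag}(\varepsilon I,\varepsilon^2I,\dots,\varepsilon^qI)$ and $K_\varepsilon=\Theta K\Theta$. Then*

$$\operatorname{pol}(K_\varepsilon)\to\operatorname{pol}(P_1)\oplus\dots\oplus\operatorname{pol}(P_q)\qquad\text{as }\varepsilon\downarrow0.$$

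*Proof.* Write $K=MPM^\top$, with $M$ block unit lower triangular and $P=\bigoplus_jP_j$. Then $K_\varepsilon=M_\varepsilon P_\varepsilon M_\varepsilon^\top$, where $M_\varepsilon=\Theta M\Theta^{-1}\to I$ and $P_\varepsilon=\Theta P\Theta$. Also $\operatorname{pol}(P_\varepsilon)=\operatorname{pol}(P)$.

Let $u$ and $v$ be unit eigenvectors of $K_\varepsilon$ and $P_\varepsilon$, with eigenvalues $\alpha$ and $\beta$. From $K_\varepsilon M_\varepsilon^{-\top}=M_\varepsilon P_\varepsilon$ we get

$$(\alpha-\beta)u^\top v=\beta\,u^\top(M_\varepsilon-I)v-\alpha\,u^\top(M_\varepsilon^{-\top}-I)v.$$

If $\alpha\beta<0$, this gives $|u^\top v|\le\max\{\|M_\varepsilon-I\|,\|M_\varepsilon^{-1}-I\|\}$. Therefore

$$u^\top\big(\operatorname{pol}(K_\varepsilon)-\operatorname{pol}(P)\big)v=(\operatorname{sgn}\alpha-\operatorname{sgn}\beta)\,u^\top v$$

tends to zero, uniformly over two orthonormal eigenbases. □

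Next we build a sparse matrix all of whose pivots are Hadamard matrices. Encoding a computation in a sparse matrix is a classical idea (cf. [14]). The additional requirement here is that every intermediate pivot be flat. Let

$$H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad H_d=H^{\otimes d},\qquad H_0=1.$$

**Lemma 2.2.** *Let $\ell_0,\dots,\ell_D$ be positive integers, with $\ell_d\ge2d+2$ and $\ell_d$ even for $d<D$. There is a symmetric matrix $K$, divided into stages $d=0,\dots,D$, with the following properties.*

*(a) Stage $d$ consists of $\ell_d$ blocks of size $2^d$, with pivots $H_d,-H_d,H_d,\dots$.*

*(b) Each row has at most six nonzero entries.*

*(c) Only consecutive stages are coupled, and $O(2^d)$ nonzero entries couple stages $d$ and $d+1$.*

*Proof.* For $j\le d$, let $O_j=I_{2^{j-1}}\otimes H\otimes I_{2^{d-j}}$, and for $j>d$ let $O_j=I_{2^d}$. These are commuting symmetric involutions with at most two nonzero entries per row, and $O_1\cdots O_d=H_d$.

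Write $\ell=\ell_d$. Let $T_d$ be the symmetric block tridiagonal matrix with diagonal blocks $H_d,0,\dots,0$ and off-diagonal blocks $O_1,\dots,O_{\ell-1}$. Its pivots satisfy $P_1=H_d$ and $P_{j+1}=-O_jP_j^{-1}O_j$, so they alternate as in (a).

For $d<D$, we compute the four corner blocks of $T_d^{-1}$. Conjugation by

$$\operatorname{diag}(I,\ O_1,\ O_1O_2,\ \dots,\ O_1\cdots O_{\ell-1})$$

replaces each off-diagonal block by $I$. The last block of this conjugating matrix is $H_d$. For a right side supported on the first and last blocks, the conjugated system reads

$$H_dx_1+x_2=y_1,\qquad x_{j-1}+x_{j+1}=0\ \ (1<j<\ell),\qquad x_{\ell-1}=y_\ell.$$

With $\omega=(-1)^{\ell/2-1}$, it gives $x_1=\omega y_\ell$ and $x_\ell=\omega y_1-H_dy_\ell$. Undoing the conjugation, the corner blocks of $T_d^{-1}$ form the matrix

$$\Gamma\otimes H_d,\qquad\Gamma=\begin{pmatrix}0&\omega\\\omega&-1\end{pmatrix}.$$

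Both $-\Gamma$ and $H$ have one positive and one negative eigenvalue. Hence there is a real $2\times2$ matrix $E_d$ with $-E_d^\top\Gamma E_d=H$.

To form $K$, place $T_0,\dots,T_D$ on the diagonal and replace the first diagonal block of $T_d$ by zero for each $d\ge1$. Couple the first and last blocks of stage $d$ to the first block of stage $d+1$ by $E_d\otimes I_{2^d}$, and symmetrically. Properties (b) and (c) follow.

Suppose that stage $d$ equals $T_d$ after the earlier stages have been eliminated, as is true for $d=0$. Eliminating stage $d$ changes only the first diagonal block of stage $d+1$, which becomes

$$-(E_d^\top\Gamma E_d)\otimes H_d=H_{d+1}.$$

Thus stage $d+1$ becomes $T_{d+1}$, and (a) follows by induction. □

Finally, we relate polar factors to recovery. By duality,

$$\|X\|_{(\lambda)}:=\min_{L+S=X}\big(\|L\|_*+\lambda\|S\|_1\big)=\max\{\langle Q,X\rangle:\|Q\|\le1,\ \|Q\|_\infty\le\lambda\}. \tag{2.1}$$

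The two formulas show that this norm is additive over diagonal blocks, and that

$$\|\operatorname{pol}(X)\|_\infty\le\lambda\quad\Longrightarrow\quad\|X\|_{(\lambda)}=\|X\|_*. \tag{2.2}$$

Call $X$ *$\lambda$-minimal* if it minimizes this norm on $X+\ker\mathcal A$. Say that $X$ has *slope $g$ along $Y\ne0$* if, for some $\varepsilon>0$,

$$\|X-\varepsilon Y\|_{(\lambda)}\le\|X\|_{(\lambda)}-\varepsilon g\|Y\|_F.$$

Slopes are preserved when $X$ and $Y$ are rearranged together.

**Lemma 2.3.** *(a) Let $\Lambda$ be closed in $(0,\infty)$. If $X_0$ is not $\lambda$-minimal for any $\lambda\in\Lambda$, then it is lost on $\Lambda$.*

*(b) Suppose $X_0$ has slope $g$ along $Y$. If $\mathcal AW=\mathcal AY$ for some $W$ with $\|W\|_{(\lambda)}<g\|Y\|_F$, then $X_0$ is not $\lambda$-minimal.*

*(c) If $B\ne0$ and $\|\operatorname{pol}(B)\|_\infty\le\lambda$, then $B\oplus B'$ has slope $\sqrt{\operatorname{rank}B}$ along $\operatorname{pol}(B)\oplus0$, for every $B'$.*

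*Proof.* (a) The data terms in (1.1)–(1.3) depend only on $\mathcal A(L+S)$, so every $\hat X$ is $\lambda$-minimal. The norm (2.1) equals $\|X\|_*$ for $\lambda\ge1$ and $\lambda\|X\|_1$ for $\lambda\le1/n$. We may therefore clip $\lambda$ to $[1/n,1]$ and assume that $\Lambda$ is compact. The norm is jointly continuous in $(X,\lambda)$, so the matrices that are $\lambda$-minimal for some $\lambda\in\Lambda$ form a closed cone. Take $c_0$ to be the distance from $X_0$ to this cone.

(b) The matrix $X_0+\varepsilon(W-Y)$ has the same measurements and a smaller norm.

(c) For small $\varepsilon$, we have $\|B-\varepsilon\operatorname{pol}(B)\|_*=\|B\|_*-\varepsilon\operatorname{rank}B$. Apply (2.2) and additivity. □

Let $\mathcal P$ be the orthogonal projection onto $(\ker\mathcal A)^\perp$, and put $\bar\lambda=\min\{\lambda,n^{-1/2}\}$. The matrix $W=\mathcal PY$ satisfies $\mathcal AW=\mathcal AY$ and

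$$\|W\|_{(\lambda)}\le\min\{\|W\|_*,\lambda\|W\|_1\}\le n\bar\lambda\|\mathcal PY\|_F. \tag{2.3}$$

A uniformly random rearrangement $Y'$ of $Y$ has centered, uncorrelated entries of variance $\|Y\|_F^2/n^2$. Consequently, for every $Z$,

$$\mathbb E\langle Y',Z\rangle^2=\frac{\|Y\|_F^2\|Z\|_F^2}{n^2},\qquad\mathbb E\|\mathcal PY'\|_F^2\le\frac m{n^2}\|Y\|_F^2. \tag{2.4}$$

### 2.2. Proof of Theorem 2.1

*Proof.* Put $b_d=(2d+4)2^d$, so that $2\le b_{d+1}/b_d\le3$. In both parts we choose $D$ with $b_D\le4h^2$, lengths $\ell_d\in\{2d+2,2d+4\}$ for $d<D$, and a last length $\ell_D$. Let $K$ be given by Lemma 2.2, and let $a_d=\ell_d2^d$ be the size of stage $d$.

The required matrix will be $UK_\varepsilon V^\top$ for small $\varepsilon$, where $U=[U_0,\dots,U_D]$ and $V=[V_0,\dots,V_D]$ have orthonormal columns. Its rank is $\sum_da_d$. By Lemma 2.1,

$$\operatorname{pol}(UK_\varepsilon V^\top)\to\sum_{d=0}^DU_d(\Sigma_d\otimes H_d)V_d^\top, \tag{2.5}$$

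where $\Sigma_d=\operatorname{diag}(1,-1,1,\dots)$ has order $\ell_d$.

**1. The stages $d<D$.** Let $p_d\ge1$ be the power of two with

$$2h/\sqrt{a_d}\le p_d<4h/\sqrt{a_d}.$$

Give each index of stage $d$ its own group of $p_d$ coordinates, all groups being disjoint. Let the columns of $V_d$ be the normalized indicators of these groups.

Let $F_\ell$ be an orthogonal matrix of order $\ell$ with $\|F_\ell\|_\infty\le\sqrt{2/\ell}$, such as the discrete cosine matrix. Set $U_d=V_d(F_{\ell_d}\otimes I_{2^d})$. The terms with $d<D$ in (2.5) have disjoint supports, and their entries have modulus at most

$$\frac{\sqrt{2/a_d}}{p_d}\le\frac1{\sqrt2\,h}. \tag{2.6}$$

The number of coordinates used is

$$\sum_{d<D}a_dp_d\le4h\sum_{d<D}\sqrt{b_d}\le10h\sqrt{b_D}. \tag{2.7}$$

**2. The last stage for part (i).** Take $h=\sqrt n/10$, and let $D\ge1$ be maximal with $b_D\le4h^2=n/25$. If $n$ is odd, append an uncoupled diagonal entry $1$ to $K$ and treat it as in Step 1, with $a=\ell=1$. All groups together use at most $20h^2+4h<n$ coordinates.

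Changing $\ell_d$ from $2d+2$ to $2d+4$ adds $2^{d+1}$ to $a_d$. By binary expansion, we can choose the lengths so that

$$a_D:=2\lfloor n/2\rfloor-\sum_{d<D}a_d$$

is divisible by $2^D$. Set $\ell_D=a_D/2^D$. Then $K$ has order $n$. Moreover $a_D\ge n-1-b_D\ge n/2$, and the maximality of $D$ gives $\ell_D=O(\log n)$.

Complete each normalized indicator to the orthonormal Haar basis of its group. Let $V_D$ consist of the nonconstant Haar vectors and the standard basis vectors of the unused coordinates. There are exactly $a_D$ of these. Set $U_D=V_D(F_{\ell_D}\otimes I_{2^D})$. Then $U$ and $V$ are orthogonal, so $S_n=UK_\varepsilon V^\top$ is invertible.

Each row of $V_D$ has $\ell_1$-norm at most $\sum_{j\ge1}2^{-j/2}<5/2$. By (2.6), the entries of the limit (2.5) have modulus at most

$$\frac1{\sqrt2\,h}+\frac{25}4\sqrt{\frac2{a_D}}\le\frac{7.1+12.5}{\sqrt n}<\frac{20}{\sqrt n}.$$

To count nonzero entries, write $S_n=VMV^\top$, where $M=\big(\bigoplus_dF_{\ell_d}\otimes I_{2^d}\big)K_\varepsilon$. The matrix $M$ has $O(\log n)$ nonzero entries per row and column. Let $w_i$ be the support size of column $i$ of $V$. A Haar basis on $p$ coordinates contributes at most $3p^2$ to $\sum_iw_i^2$. Hence $\sum_iw_i^2\le n+48h^2(D+1)=O(n\log n)$, and

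$$\|S_n\|_0\le\sum_{M_{ij}\ne0}\frac{w_i^2+w_j^2}2=O(n\log^2n).$$

Each row of $V$ has $O(\log n)$ nonzero entries, and $w_i\le4h$. This gives the bound for rows and columns.

**3. The last stage for part (ii).** In this step, implied constants depend on $\delta$. Put $\alpha=\delta/6$, take $\ell_d=2d+2$ for $d<D$, and let $D$ be maximal with $10h\sqrt{b_D}\le\alpha N$. Such a $D$ exists if $C_\delta\ge20/\alpha$, and $b_D\le h^2$ because $N\le h^2$. Define

$$x=\frac N{h2^{D/2}},\qquad y=\frac h{2^{D/2}}.$$

Then $1/\alpha\le x\le y$, and $x=O(\sqrt{D+1})$ by maximality. Also

$$y^2\ge\max\{2D+4,\ h^22^{-D}\}\ge\log_2h\ge\log_2C_\delta.$$

Hadamard matrices exist in all orders $2^i12^j$. Since $\log12/\log2$ is irrational, the ratios of consecutive such orders tend to one. Thus, for large $C_\delta$, there is a Hadamard order $v$ with $y<v\le(1+\alpha)y$.

Put $u=\lfloor(1-2\alpha)x\rfloor\le v$ and $\ell_D=u^2$. Let $R\in\mathbb R^{v\times u}$ have orthonormal columns and entries $\pm v^{-1/2}$. Define

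$$U_D=I_u\otimes R\otimes I_{2^D},\qquad V_D=R\otimes I_u\otimes I_{2^D}.$$

These matrices need $uv2^D\le(1-\alpha)N$ coordinates. By (2.7), we can place them outside the groups of Step 1.

Each entry of $(I_u\otimes R)\Sigma_D(R\otimes I_u)^\top$ is, up to sign, a product of two entries of $R$. So the nonzero entries of the last term in (2.5) have modulus $2^{-D/2}/v<1/h$. Together with (2.6), this gives $\|\operatorname{pol}(B)\|_\infty<1/h$ for $B=UK_\varepsilon V^\top$ and small $\varepsilon$. Furthermore,

$$\operatorname{rank}B\ge u^22^D\ge(1-3\alpha)^2N^2/h^2>(1-\delta)N^2/h^2.$$

It remains to count entries. For every $d\le D$, the rows of $U_d$ and $V_d$ have $O(d+1)$ nonzero entries, and their columns have $O(h\sqrt{(d+1)2^{-d}})$. By Lemma 2.2, a row or column of $B$ belonging to stage $d$ has

$$O\big((d+1)^{3/2}2^{-d/2}h\big)=O(h)$$

nonzero entries.

Within stage $d$, the matrix $K$ has $O((d+1)2^d)$ nonzero entries. Each produces at most $\ell_dp_d^2$ entries of $B$ if $d<D$, and $v^2$ if $d=D$. Both numbers are $O(h^22^{-d})$. The $O(2^d)$ entries coupling stages $d$ and $d+1$ produce $O((d+1)h^22^{-d})$ entries each. Hence

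$$\|B\|_0=O\Big(h^2\sum_{d\le D}(d+1)\Big)=O(h^2\log^2N).$$

Enlarging $C_\delta$ completes the proof. □

### 2.3. Proofs of Theorems 2.2 and 2.3

Let $\mathcal O$ be the open cone of invertible matrices $X$ with $\|\operatorname{pol}(X)\|_\infty<20/\sqrt n$. For $\lambda\ge20/\sqrt n$, the norm (2.1) equals the nuclear norm on $\mathcal O$. It is therefore differentiable there, with gradient $\operatorname{pol}(X)$.

*Proof of Theorem 2.2.* (i) Take a nonzero $Z\in\ker\mathcal A$. By (2.4), some rearrangement $S_0$ of $S_n$ has $\langle\operatorname{pol}(S_0),Z\rangle\ne0$. Since $S_0\in\mathcal O$, it is not $\lambda$-minimal for any $\lambda\ge20/\sqrt n$. Apply Lemma 2.3(a). For a Gaussian map with $m<n^2$, the fixed matrix $\operatorname{pol}(S_n)$ is almost surely not orthogonal to the kernel.

(ii) Put $Y=\operatorname{pol}(B)$. By (2.4), we may rearrange $B$ so that $\|\mathcal PY\|_F\le\sqrt m\|Y\|_F/n$. Since $\bar\lambda=1/h$, inequality (2.3) gives

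$$\|\mathcal PY\|_{(\lambda)}\le\frac{\sqrt m}h\|Y\|_F<\sqrt{\operatorname{rank}B}\,\|Y\|_F.$$

Lemma 2.3 finishes the proof. □

*Proof of Theorem 2.3.* If $\mathcal A$ is not injective, the limit is infinite by Theorem 2.2. Otherwise take $S_0=S_n$, and put $\mathcal B=(\mathcal A^*\mathcal A)^{-1}$ and $Z=\mathcal B\mathcal A^*e$.

Fix $e$. Suppose that the errors $\Delta_j=\hat X_j-t_jS_0$ converge to some $\Delta$ along a sequence $t_j\to\infty$. Then $\hat X_j\in\mathcal O$ eventually, and $\operatorname{pol}(\hat X_j)\to\operatorname{pol}(S_0)$. The optimality condition is

$$\mathcal A^*(e-\mathcal A\Delta_j)=\rho_j\operatorname{pol}(\hat X_j).$$

It shows that $\rho_j$ converges and that $Z-\Delta$ lies on the fixed line $\mathcal L=\mathbb R\,\mathcal B\operatorname{pol}(S_0)$. Consequently,

$$\liminf_{t\to\infty}\|\hat X-tS_0\|_F\ge\operatorname{dist}(Z,\mathcal L).$$

The covariance of $Z$ is $\sigma^2\mathcal B$. Applying the Cauchy–Schwarz inequality to the $n^2-1$ largest eigenvalues of $\mathcal A^*\mathcal A$, we obtain

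$$\mathbb E\operatorname{dist}(Z,\mathcal L)^2\ge\sigma^2(\operatorname{tr}\mathcal B-\|\mathcal B\|)\ge\sigma^2\frac{(n^2-1)^2}{n^2}\ge(n^2-2)\sigma^2.$$

Fatou's lemma gives the result. □

## 3. Lower Bounds for Low-Rank Plus Sparse Matrix Recovery

We now allow every $\lambda>0$. Let $\mathcal M=\mathcal M(r,k,s)$ be the set of pairs $(L,S)$ with the following properties.

- The rank of $L$ is at most $r$, and the orthogonal projectors $P_U,P_V$ onto its column and row spaces have diagonal entries at most $\nu:=4r/n$.
- The matrix $S$ has at most $s$ nonzero entries, with at most $k$ in each row and column.

Throughout this section, $n$ is sufficiently large, $r\ge1$, and

$$\sqrt n\le k\le n^{9/10},\qquad rk\le n/128. \tag{3.1}$$

Thus $\nu k\le1/32$, which is a rank-sparsity incoherence condition of the type used in [9].

**Theorem 3.1.** *Assume (3.1) and $s\ge k^2\log^2n$. There is a pair in $\mathcal M$ whose sum $X_0$ has the following properties.*

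*(i) For every linear map with $m\le crk^2$, some rearrangement of $X_0$ is lost on $(0,\infty)$.*

*(ii) For a Gaussian map with $m\le crk^2\log n$, the matrix $X_0$ is lost on $(0,\infty)$ with probability tending to one as $n\to\infty$.*

**Theorem 3.2.** *Assume (3.1), fix $(L_0,S_0)\in\mathcal M$, and let $e=0$. Let $\mathcal A$ be Gaussian with $m\ge C(rk^2+s)\log n$. With probability at least $1-2e^{-cm}$, the pair $(L_0,S_0)$ is the unique solution of (1.1) with $\eta=0$ and $\lambda=1/(4k)$.*

For comparison, put $\pi(L,S)=n\operatorname{rank}L+\|S\|_0\log n$ and consider

$$\min_{(L,S)\in\mathcal M}\ \|b-\mathcal A(L+S)\|_2^2+\kappa\sigma^2\pi(L,S), \tag{3.2}$$

where $\kappa$ is a sufficiently large absolute constant.

**Theorem 3.3.** *Assume (3.1) and fix $(L_0,S_0)\in\mathcal M$. Let $\mathcal A$ be Gaussian and independent of $e$, with $m\ge C(nr+s\log n)$. With probability $1-O(1/n)$, problem (3.2) has a solution and every solution satisfies (1.4).*

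**Remark 3.1.** For $r\asymp n^{1/3}$, $k\asymp n^{2/3}$ and $s=\lceil k^2\log^2n\rceil$, the convex models need order $n^{5/3}\log n$ Gaussian measurements. The estimator (3.2) needs only $O(n^{4/3}\log^3n)$.

**Remark 3.2.** The dependence on $\lambda$ is abrupt. Suppose $k\ge C_\delta\sqrt n$ and $s\ge k^2\log^2n$. At $\lambda=1/(4k)$, Theorem 3.2 applies. At any $\lambda\ge C_\delta/k$, Theorem 2.2(ii) shows that the same class requires more than $(1-\delta)n^2$ measurements.

### 3.1. Auxiliary results for low-rank plus sparse matrix recovery

We recall two facts about Gaussian maps. The first is the quotient property used in [16] for upper bounds. Here it gives a lower bound.

**Lemma 3.1** ([7, Theorem 11.19]). *If $n^2\ge2m$, then with probability at least $1-e^{-m/100}$, every $z\in\mathbb R^m$ equals $\mathcal AW$ for some $W$ with*

$$\|W\|_1\le34\sqrt{m/\log(en^2/m)}\,\|z\|_2.$$

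**Lemma 3.2** ([8]). *Let $\mathcal K$ be a set of matrices of unit Frobenius norm. Put $w=\mathbb E\sup_{W\in\mathcal K}\langle G,W\rangle$, where $G$ has independent standard Gaussian entries. If $m\ge C(w^2+1)$, then $1/2\le\|\mathcal AW\|_2\le2$ on $\mathcal K$ with probability at least $1-2e^{-cm}$.*

The following dual certificate is that of [5, 9]. We include the proof to fix the constants. Let $\Omega$ be the space of matrices supported in $\operatorname{supp}S_0$. Let $T$ be the tangent space at $L_0$, with projection $\mathcal P_TZ=P_UZ+ZP_V-P_UZP_V$.

**Lemma 3.3.** *Let $(L_0,S_0)\in\mathcal M$ and $\lambda=1/(4k)$. Then $T\cap\Omega=\{0\}$, and there is $Q$ with*

$$\mathcal P_TQ=\operatorname{pol}(L_0),\quad\|\mathcal P_{T^\perp}Q\|\le\tfrac12,\quad\mathcal P_\Omega Q=\lambda\operatorname{sgn}S_0,\quad\|\mathcal P_{\Omega^\perp}Q\|_\infty\le\tfrac\lambda2,$$

*and $\|Q\|_F\le\sqrt r+2\lambda\sqrt s$.*

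*Proof.* For $Z\in\Omega$, we have $\|Z\|\le k\|Z\|_\infty$. Each of the three terms of $\mathcal P_TZ$ has entries of modulus at most $\nu k\|Z\|_\infty$. Hence $\|\mathcal P_TZ\|_\infty\le\frac3{32}\|Z\|_\infty$, and $T\cap\Omega=\{0\}$.

Also $\|\operatorname{pol}(L_0)\|_\infty\le\nu\le\lambda/8$. By contraction, the equation

$$Z-\mathcal P_\Omega\mathcal P_TZ=\lambda\operatorname{sgn}S_0-\mathcal P_\Omega\operatorname{pol}(L_0)$$

has a solution $Z\in\Omega$ with $\|Z\|_\infty\le2\lambda$. Set $Q=\operatorname{pol}(L_0)+\mathcal P_{T^\perp}Z$. We have $\|Z\|\le1/2$ and $\|Z\|_F\le2\lambda\sqrt s$. Outside the support of $S_0$, the entries of $Q$ have modulus at most $\lambda/8+3\lambda/16<\lambda/2$. □

### 3.2. Proof of Theorem 3.1

*Proof.* Let $C_0=C_{3/4}$ be the constant of Theorem 2.1(ii). Put $h_j=2^{-j}k/C_0$ for $0\le j\le J$, where $J$ is the first index with $h_J\le\sqrt n$. Put $N=\lfloor n/(2\log_2n)\rfloor$. Then $J+1\le\log_2n$ and $\sqrt n/C_0\le h_j\le n^{9/10}$, so $C_0h_j\le N\le h_j^2$ for large $n$. Let $B_j$ be the $N\times N$ matrix given by Theorem 2.1(ii) for $h_j$.

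Put $p=\lfloor n/(2r)\rfloor$. Let $X_0$ be block diagonal with blocks

$$I_r\otimes\frac{\mathbf 1_p\mathbf 1_p^\top}p,\quad B_0,\ \dots,\ B_J,$$

padded with zeros. The first block is $L_0$, and the others form $S_0$. This pair lies in $\mathcal M$, because $1/p\le4r/n$, $C_0h_j\le k$ and $\sum_jC_0h_j^2\le k^2$.

By Lemma 2.3(a), it suffices to exclude $\lambda$-minimality for all $\lambda$. In (i), we apply a uniformly random rearrangement to $X_0$ and to the directions below. In (ii), we may assume $m=\lfloor crk^2\log n\rfloor$, since deleting measurements enlarges the kernel.

**1. Case $\lambda\ge1/h_0$.** Let $Y_j$ be $\operatorname{pol}(B_j)$ padded with zeros. In both settings, $\mathbb E\|\mathcal PY_j\|_F^2\le m\|Y_j\|_F^2/n^2$, by (2.4) or by rotation invariance. By Markov's inequality, with probability $1-o(1)$,

$$\|\mathcal PY_j\|_F^2\le n^{1/20}\frac m{n^2}\|Y_j\|_F^2\qquad\text{for all }j.$$

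Choose the largest $j$ with $1/h_j\le\lambda$. Then $1/h_j\ge\bar\lambda/2$, so $X_0$ has slope $N\bar\lambda/4$ along $Y_j$ by Lemma 2.3(c). Since $m\le n^{19/10}\log n$, inequality (2.3) gives

$$\|\mathcal PY_j\|_{(\lambda)}\le\bar\lambda\sqrt{n^{1/20}m}\,\|Y_j\|_F<\frac{N\bar\lambda}4\|Y_j\|_F.$$

Thus $X_0$ is not $\lambda$-minimal.

**2. Case $\lambda<1/h_0$.** By (2.1), $\|L_0\|_{(\lambda)}=r\min\{1,\lambda p\}$. By additivity, $X_0$ has slope

$$\sqrt r\min\{1,\lambda p\}\ge\lambda\sqrt r\,k/C_0$$

along $L_0$, where we used $p\ge h_0$.

In (i), with probability at least $3/4$ we have $\|\mathcal PL_0\|_F\le2\sqrt m\|L_0\|_F/n$. Then $W=\mathcal PL_0$ satisfies

$$\|W\|_{(\lambda)}\le2\sqrt c\,\lambda\sqrt r\,k\|L_0\|_F.$$

In (ii), we have $\log(en^2/m)\ge(\log n)/20$, and $\|\mathcal AL_0\|_2\le2\|L_0\|_F$ with probability $1-o(1)$. Lemma 3.1 gives $W$ with $\mathcal AW=\mathcal AL_0$ and

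$$\|W\|_{(\lambda)}\le\lambda\|W\|_1\le68\sqrt{20c}\,\lambda\sqrt r\,k\|L_0\|_F.$$

For small $c$, Lemma 2.3(b) applies in both settings.

None of these events depends on $\lambda$. They hold together with positive probability in (i), and with probability $1-o(1)$ in (ii). □

### 3.3. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Let $(\Delta_L,\Delta_S)\ne(0,0)$ be a perturbation of $(L_0,S_0)$ that does not increase the objective, and put $W=\Delta_L+\Delta_S$. Lemma 3.3 and the subgradient inequalities give

$$\|\mathcal P_{T^\perp}\Delta_L\|_*+\lambda\|\mathcal P_{\Omega^\perp}\Delta_S\|_1\le-2\langle Q,W\rangle\le2\|Q\|_F\|W\|_F. \tag{3.3}$$

Since $T\cap\Omega=\{0\}$, it follows that $W\ne0$. Let $\mathcal K$ be the set of all such $W/\|W\|_F$.

Split a standard Gaussian matrix as $G=G_1+G_2$, with $G_1\in T+\Omega$ and $G_2\perp T+\Omega$. By (3.3),

$$\sup_{W\in\mathcal K}\langle G,W\rangle\le\|G_1\|_F+2\|Q\|_F\max\{\|G_2\|,\|G_2\|_\infty/\lambda\}.$$

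By Jensen's inequality, replacing $G_2$ by $G$ does not decrease the expectation of the maximum. That expectation is $O(\sqrt n+k\sqrt{\log n})$. Since $\dim(T+\Omega)\le2nr+s$ and $k^2\ge n$, we obtain $w^2\lesssim(rk^2+s)\log n$. By Lemma 3.2, $\ker\mathcal A$ misses $\mathcal K$ with the stated probability. □

*Proof of Theorem 3.3.* Let $(\Delta_L,\Delta_S)=(L-L',S-S')$ be a difference of two pairs in $\mathcal M$, and put $W=\Delta_L+\Delta_S$. With the column projector $P_U$ of $L$ and the row projector $P_{V'}$ of $L'$, we have the orthogonal decomposition

$$\Delta_L=P_U\Delta_L+(I-P_U)\Delta_LP_{V'}.$$

A $2k$-sparse vector $z$ satisfies $\|P_Uz\|_2\le\sqrt{2k\nu}\|z\|_2\le\|z\|_2/4$, and the same holds for $P_{V'}$. Hence $|\langle\Delta_L,\Delta_S\rangle|\le\|\Delta_L\|_F\|\Delta_S\|_F/\sqrt8$, and

$$\|\Delta_L\|_F^2+\|\Delta_S\|_F^2\le2\|W\|_F^2. \tag{3.4}$$

Put $\beta(G)=\max\{\|G\|/\sqrt n,\ \|G\|_\infty/\sqrt{\log n}\}$. By duality, the Cauchy–Schwarz inequality and (3.4), every matrix $G$ satisfies

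$$\langle G,W\rangle\le\beta(G)\sqrt{2\pi(\Delta_L,\Delta_S)}\,\|W\|_F. \tag{3.5}$$

For standard Gaussian $G$, we have $\mathbb E\beta(G)\le C$, and $\beta(G)\le C$ with probability $1-O(1/n)$. Lemma 3.2 therefore gives $\|W\|_F/2\le\|\mathcal AW\|_2\le2\|W\|_F$ for all such differences. Conditionally on $e$, the matrix $\mathcal A^*e$ is distributed as $\|e\|_2G/\sqrt m$, so $\beta(\mathcal A^*e)\le C\sigma$. Both events hold with probability $1-O(1/n)$. On them, the objective (3.2) is coercive and lower semicontinuous on the closed set $\mathcal M$, so a solution exists.

Form $(\bar L,\bar S)\in\mathcal M$ by keeping the singular values of $L_0$ above $\sigma\sqrt n$ and the entries of $S_0$ above $\sigma\sqrt{\log n}$ in modulus. With $\bar\pi=\pi(\bar L,\bar S)$, the right side of (1.4) equals

$$\mathcal R=\|\bar L-L_0\|_F^2+\|\bar S-S_0\|_F^2+\sigma^2\bar\pi.$$

Put $\bar X=\bar L+\bar S$, $W=\hat X-\bar X$ and $\hat\pi=\pi(\hat L,\hat S)$. Comparing the two objective values and using (3.5), we get

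$$\tfrac14\|W\|_F^2\le\Big(C\sigma\sqrt{\hat\pi+\bar\pi}+8\|\bar X-X_0\|_F\Big)\|W\|_F+\kappa\sigma^2(\bar\pi-\hat\pi).$$

For large $\kappa$, Young's inequality absorbs the terms containing $\hat\pi$ and gives $\|W\|_F^2\lesssim\mathcal R$. Now (3.4) and the triangle inequality give (1.4). □

## 4. Conclusions and Comments

On the incoherent class of Section 3, the oracle inequality (1.4) is statistically attainable from $O(nr+s\log n)$ Gaussian measurements. The convex models (1.1)–(1.3) do not in general attain it from that many, whatever the balance parameter. For $\lambda\ge20/\sqrt n$, their regularizer is even differentiable at a matrix with $O(n\log^2n)$ nonzero entries, so they cannot omit a single measurement.

Our examples have structured supports and entries on many widely separated scales. An oracle inequality for arbitrary corruptions must cover such matrices, but the results do not address random corruptions or corruptions of bounded dynamic range. We also do not know whether the factor $\log^2n$ in Theorem 2.1 can be removed.
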